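# Tight approximation bounds for quadratic optimization with nonnegative orthogonality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many clustering and factorization models optimize a quadratic function over the nonnegative $n\times k$ matrices with orthonormal columns. General-purpose methods for such problems are only known to reach stationary points. We study what can be guaranteed globally in polynomial time. We first approximate the feasible set by a second-order cone representable body. We then prove a Grothendieck-type inequality for a semidefinite relaxation and turn it into a randomized algorithm that returns feasible matrices. For all $n\ge 4k$, the algorithm approximates the range $\max f-\min f$ of any quadratic function within a factor $O(k/\sqrt{\log k})$, and the maximum of any positive semidefinite form within $O(k/\log k)$. Both orders are optimal. The first cannot be improved under the Exponential Time Hypothesis, even for trace objectives, and improving the second is NP-hard. The first lower bound rests on Beckner's hypercontractive inequality with an imaginary parameter.

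## 1. Introduction

We study the global solution of quadratic problems with nonnegative orthogonality constraints,
$$\min_{X\in\mathbb R^{n\times k}} f(X)\quad\text{s.t.}\quad X^\top X=I_k,\quad X\ge0,\tag{1.1}$$
where $f$ is an arbitrary polynomial of degree at most two. The feasible set $\mathcal S_+^{n,k}$ consists of the matrices whose columns are nonnegative unit vectors with disjoint supports. Jiang, Meng, Wen and Chen [20] designed an exact penalty method for these constraints and observed that it finds solutions of high quality, although the problem is NP-hard. This raises the question of what quality any efficient method can guarantee.

Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $\mathcal S_+^{n,k}$. Deciding the sign of $f_{\min}$ includes testing copositivity [26], so $f_{\min}$ has no multiplicative approximation unless P = NP. As is customary in nonconvex quadratic programming [29], we therefore use the *range*
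$$\omega(f)=f_{\max}-f_{\min}$$
as the scale. For a positive semidefinite form $f$ we also approximate $f_{\max}$ itself.

### 1.1. Applications

Three of the models in [20] have the form (1.1). The first is the *trace problem*
$$\min_{X\in\mathcal S_+^{n,k}}\operatorname{tr}(X^\top MX).\tag{1.2}$$
It gives nonnegative Laplacian embedding when $M$ is a graph Laplacian, and nonnegative principal component analysis when $M=-AA^\top$.

The second is *orthogonal nonnegative matrix factorization* (ONMF). Its residual $\|A-XX^\top A\|_F^2$ equals $\|A\|_F^2-\|A^\top X\|_F^2$ on the feasible set.

The third is the *projection* onto $\mathcal S_+^{n,k}$, whose objective is affine on the feasible set. Unlike these models, a general quadratic may couple different columns, as the second-order model of a smooth objective does.

### 1.2. Related works

Error bounds, exact penalties and convergence to stationary points are developed in [14, 20, 31, 35]. No explicit description of the convex hull of $\mathcal S_+^{n,k}$ is known [23]. Global guarantees exist for ONMF [3, 11]. For $k=1$ there is average-case evidence of hardness [4], and NP-hardness with a constant gap follows from [6]. None of these works gives an approximation guarantee for an arbitrary quadratic objective.

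Without sign constraints, semidefinite relaxations achieve constant factors on the hypercube [2, 29] and under orthogonality constraints [15, 27]. A general framework for Gaussian rounding over convex bodies is given in [8]. For variables with $k$ possible values, the theory of Bell inequalities provides Grothendieck-type bounds of order $k$ [21]. Palazuelos [30] obtained a square-root logarithmic saving in a related bound, expressed through the dimension of the relaxed solution. Gaussian thresholding is used for constraint satisfaction with nonnegative weights in [12, 22].

### 1.3. Our contribution

Our first result is an algorithm whose guarantees do not depend on $n$.

**Theorem 1.1.** *There are an absolute constant $c>0$ and a randomized polynomial-time algorithm that, for any $k\ge2$ and $n\ge4k$, does the following with probability at least $2/3$.*

*(i) Given any quadratic $f$, it returns $X,X'\in\mathcal S_+^{n,k}$ with*
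$$f(X')-f(X)\ge c\,\frac{\sqrt{\log k}}{k}\,\omega(f).$$

*(ii) Given a positive semidefinite form $f$, it returns $X'\in\mathcal S_+^{n,k}$ with*
$$f(X')\ge c\,\frac{\log k}{k}\,f_{\max}.$$

In particular, the point $X$ in (i) satisfies $f(X)-f_{\min}\le(1-c\sqrt{\log k}/k)\,\omega(f)$.

Our second result shows that both orders are the best possible. We use the Exponential Time Hypothesis (ETH) in the form that 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ [19]. For independent standard normal variables $g_j$, put $\beta_k=\mathbb E\max_{j\le k}(g_j)_+^2$. A union bound gives $\beta_k\le2\log k+2$.

**Theorem 1.2.** *(i) Fix a sufficiently large $k$. Under ETH, no polynomial-time algorithm can distinguish, for $f(X)=\operatorname{tr}(X^\top MX)$ with $M$ rational and symmetric, between*
$$\omega(f)\ge k/4\qquad\text{and}\qquad\omega(f)\le600\lceil\log k\rceil^{1/2}.$$

*(ii) Fix $k\ge2$ and a sufficiently small $\varepsilon>0$. For rational positive semidefinite forms $f$, it is NP-hard to distinguish between $f_{\max}\ge k-\varepsilon$ and $f_{\max}\le\beta_k+\varepsilon$.*

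Both reductions are deterministic and have $n\ge4k$. They apply to randomized algorithms under the randomized versions of the assumptions. The optimal factors are thus $\Theta(k/\sqrt{\log k})$ and $\Theta(k/\log k)$.

The square root arises because we round the two arguments of a bilinear form differently. One rounding is linear and loses $\sqrt k$. The other uses a high threshold and loses $\sqrt{k/\log k}$. Linearity of the first cancels the nonlinear terms of the second. Theorem 1.2(i) shows that no method can make the logarithmic gain on both sides.

### 1.4. Organization

Section 2 constructs a convex approximation of the feasible set. Section 3 analyzes the semidefinite relaxation. The algorithm and the proof of Theorem 1.1 are in section 4, and Theorem 1.2 is proved in section 5. Section 6 concludes. Appendix A supplies a construction used in section 5.

### 1.5. Notations

We write $[n]=\{1,\dots,n\}$, $\mathbf x_j$ for column $j$ of $X$, and $\mathbf e$ for an all-ones vector. The operations $|X|$ and $X\circ Y$ are entrywise, and $\|X\|_\infty=\max_i\sum_j|X_{ij}|$. The matrix $X_R$ agrees with $X$ on the rows in $R$ and is zero elsewhere. Logarithms are natural, $0/0=0$, and $c,C$ denote positive absolute constants whose values may change. A random vector $\xi$ is *isotropic* if $\mathbb E\xi\xi^\top=I$, and *symmetric* if $-\xi$ has the same law as $\xi$.

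In describing the algorithm we treat square roots, Gaussian samples and solutions of convex programs as exact. For the convex programs, feasible points within a constant factor of the optimum would suffice.

## 2. Convex approximation of the feasible set

Let $\mathcal P\supseteq\mathcal S_+^{n,k}$ be the set of nonnegative matrices with at most one nonzero entry per row and with all column norms at most one. Let $\mathcal B$ be the set of $X\ge0$ for which some $p\in\mathbb R^{n\times k}$ satisfies
$$X_{ij}\le p_{ij},\qquad\sum_jp_{ij}\le1,\qquad\sum_iX_{ij}^2/p_{ij}\le1\qquad\text{for all }i,j.\tag{2.1}$$
The set $\mathcal B$ is convex, and $0\le Y\le X\in\mathcal B$ implies $Y\in\mathcal B$. Hence
$$\|X\|_{\mathcal B}=\min\{\lambda\ge0:|X|\in\lambda\mathcal B\}$$
is a norm that is monotone in $|X|$. It can be computed by second-order cone programming.

### 2.1. Properties of $\mathcal B$

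The first lemma applies the assignment rounding of Shmoys and Tardos [34].

**Lemma 2.1.** *We have $\operatorname{conv}\mathcal P\subseteq\mathcal B\subseteq\sqrt2\operatorname{conv}\mathcal P$. The convex combinations can be found in polynomial time.*

*Proof.* For $X\in\mathcal P$, take $p$ to be the indicator of its support. This gives the first inclusion.

Let $(X,p)$ satisfy (2.1) and put $a_{ij}=X_{ij}/p_{ij}\le1$, so that $\sum_ip_{ij}a_{ij}^2\le1$. For each column $j$, sort the rows by decreasing $a_{ij}$. In this order, distribute the masses $p_{ij}$ over consecutive slots of capacity one, splitting a mass when a slot fills. This defines a fractional matching between rows and slots, which we decompose into matchings.

For each matching, form the matrix with entry $a_{ij}$ when row $i$ is matched to a slot of column $j$, and zeros elsewhere. These matrices average to $X$. The first slot of a column contributes at most one to its squared norm. Each later slot contributes at most the weighted mean of $a_{ij}^2$ over the preceding slot, which is full. The squared norm is therefore at most $1+\sum_ip_{ij}a_{ij}^2\le2$. ∎

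**Lemma 2.2.** *Every $X$ satisfies*
$$\|X\|_{\mathcal B}\le\|X\|_\infty+\|X\|_F.\tag{2.2}$$
*If each row of $X$ has at most $\nu$ nonzero entries, then also*
$$\|X\|_{\mathcal B}\le\|X\|_\infty+\sqrt\nu\,\max_j\|\mathbf x_j\|.\tag{2.3}$$

*Proof.* Let $X\ne0$. Suppose that $q\ge0$ has row sums at most one and that $\sum_iX_{ij}^2/q_{ij}\le a^2$ for all $j$. With $\lambda=\|X\|_\infty+a$, the matrices $|X|/\lambda$ and $p=(|X|+aq)/\lambda$ satisfy (2.1). For (2.2), take $q_{ij}=\|\mathbf x_j\|^2/\|X\|_F^2$. For (2.3), take $q_{ij}=1/\nu$ on the support of $X$ and zero elsewhere. ∎

### 2.2. Relationship between $\mathcal B$ and $\mathcal S_+^{n,k}$

The next lemma restores the unit column norms.

**Lemma 2.3.** *Let $|R|\ge2k$ and $X=X_R$. In polynomial time one can write*
$$X=\sum_s\lambda_s(A_s-A_s'),\qquad\lambda_s\ge0,\qquad\sum_s\lambda_s\le51\|X\|_{\mathcal B},\tag{2.4}$$
*where $A_s,A_s'\in\mathcal S_+^{n,k}$ vanish outside the rows in $R$.*

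We call (2.4) an *expansion* of $X$.

*Proof.* We may assume $R=[n]$. Put $\mathcal K=\operatorname{conv}\mathcal S_+^{n,k}$, $\mathcal D=\mathcal K-\mathcal K$ and $U=\mathbf e\mathbf e^\top/n\in\mathbb R^{n\times k}$.

For $a\in[1,\sqrt2]^k$, choose a feasible matrix whose column $j$ is supported on rows $2j-1,2j$ and has sum $a_j$. Averaging its cyclic row shifts gives $\mathbf ea^\top/n\in\mathcal K$. Comparing $a=\mathbf e+d/3$ with $a=\mathbf e$ shows that $\mathbf ed^\top/n\in3\mathcal D$ for all $d\in[0,1]^k$.

Next, let $E\ge0$ have row and column sums at most one, and let $d$ be its vector of column sums. The matrix $Y=E/2+\mathbf e(\mathbf e-d/2)^\top/n$ has unit column sums and row sums at most $1/2+k/n\le1$. By integrality of the assignment polytope, both $Y$ and $U$ are convex combinations of feasible 0–1 matrices. Thus
$$E=2(Y-U)+\mathbf ed^\top/n\in5\mathcal D.\tag{2.5}$$

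If $Z\in\mathcal P$ has $k$ zero rows, we can use one of them for each column to complete its norm. This gives a matrix $E$ as above with $Z+E\in\mathcal S_+^{n,k}$, so
$$Z=(Z+E-U)+U-E\in9\mathcal D.$$
Every element of $\mathcal P$ is a sum of two such matrices, and hence $\mathcal P\subseteq18\mathcal D$. Finally, apply Lemma 2.1 to the positive and negative parts of $X$, and note that $36\sqrt2<51$. Each step is explicit and uses polynomially many terms. ∎

## 3. A semidefinite relaxation approach

We call a family of vectors $(v_{ij})_{i\in[n],j\in[k]}$ *admissible* if
$$\begin{gathered}
\langle v_{ij},v_{il}\rangle=0\quad(j\ne l),\qquad\langle v_{ij},v_{i'j}\rangle\ge0,\qquad\sum_i\|v_{ij}\|^2\le1,\\
\Gamma:=\Big(\sum_j\langle v_{ij},v_{i'j}\rangle\Big)_{i,i'}\preceq I_n.
\end{gathered}\tag{3.1}$$
For a symmetric bilinear form $Q(X,Y)=\sum Q_{ij,i'j'}X_{ij}Y_{i'j'}$, define $\|Q\|=\max_{X,Y\in\mathcal P}|Q(X,Y)|$ and
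$$\operatorname{sdp}(Q)=\max\Big\{\sum Q_{ij,i'j'}\langle v_{ij},w_{i'j'}\rangle:\ v,w\text{ admissible}\Big\}.\tag{3.2}$$
This is a semidefinite program in the joint Gram matrix of $v$ and $w$.

**Theorem 3.1.** *For $k\ge2$ and every $n$,*
$$\|Q\|\le\operatorname{sdp}(Q)\le C\frac{k}{\sqrt{\log k}}\|Q\|.$$
*If $Q$ is positive semidefinite, the factor improves to $Ck/\log k$.*

We analyze a rounding procedure in section 3.1 and deduce the theorem in section 3.2.

### 3.1. Bounds for the rounding procedure

Let $\varphi$ be the standard normal density. Put $\theta=k^{-1/4}/4$ and define $\tau$ by $\int_\tau^\infty\varphi=\theta$. The usual normal tail estimates give
$$\tau\ge c\sqrt{\log k},\qquad\varphi(\tau)\ge\tau\theta.\tag{3.3}$$
For an admissible family $v$, put $\sigma_{ij}=\|v_{ij}\|$ and $r_i=(\sum_j\sigma_{ij}^2)^{1/2}$. By (3.1), $r_i\le1$ and $\sum_ir_i^2\le k$. Call an entry *heavy* if $\sigma_{ij}^2>r_i^2/(\theta k)$, and *light* otherwise.

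> **Procedure 3.1.** Rounding two admissible families $v,w$.
>
> **S1.** Draw a standard Gaussian vector $g$ and set $G_{ij}=\langle g,w_{ij}\rangle$.
>
> **S2.** Set $\tau_{ij}=0$ for heavy entries and $\tau_{ij}=\tau$ for light entries.
>
> **S3.** Set $H_{ij}=\sigma_{ij}/\varphi(\tau_{ij})$ if $\langle g,v_{ij}\rangle>\tau_{ij}\sigma_{ij}$, and $H_{ij}=0$ otherwise.

Since $\int_t^\infty x\varphi(x)\,dx=\varphi(t)$, every vector $u$ satisfies
$$\mathbb E[H_{ij}\langle g,u\rangle]=\langle v_{ij},u\rangle.\tag{3.4}$$

**Lemma 3.2.** *We have $\mathbb E\|G\|_{\mathcal B}^2\le10k$ and $\mathbb E\|H\|_{\mathcal B}^2\le Ck/\log k$. Moreover, $\|H\|_{\mathcal B}\le Ck$ always holds.*

*Proof.* By the first condition in (3.1), the entries within a row of $G$ are independent, and the same holds for $H$.

The absolute row sums of $G$ have means at most $\sqrt k$, and their variances add up to at most $\sum_{i,j}\|w_{ij}\|^2\le k$. Hence $\mathbb E\|G\|_\infty^2\le4k$. Since $\mathbb E\|G\|_F^2\le k$, the first claim follows from (2.2).

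For $H$, we use the following consequence of (2.3). If $|X_{ij}|\le a\sigma_{ij}$ and each row of $X$ has at most $\nu$ nonzero entries, then
$$\|X\|_{\mathcal B}\le2a\sqrt\nu.\tag{3.5}$$
This gives $\|H\|_{\mathcal B}\le2\sqrt k/\varphi(\tau)\le Ck$. Each row has at most $\theta k$ heavy entries, so by (3.5) the heavy part of $H$ has squared norm at most $8\pi\theta k\le Ck/\log k$.

Write the light part as $Y/\varphi(\tau)$. Then $Y_{ij}$ is zero, or equals $\sigma_{ij}$ times an indicator of probability $\theta$. By (3.3), it suffices to prove
$$\mathbb E\|Y\|_{\mathcal B}^2\le C\theta^2k.\tag{3.6}$$

*Row sums.* The sum of row $i$ has mean at most $\theta\sqrt k$ and fourth central moment at most $3r_i^4$. Therefore
$$\mathbb E\|Y\|_\infty^2\le2\theta^2k+2\Big(3\sum_ir_i^4\Big)^{1/2}\le2\theta^2k+2\sqrt{3k}.\tag{3.7}$$

*Columns of large norm.* Suppose two standard normal variables have correlation $\rho\in[0,1]$. By the Hermite expansion, their indicators of exceeding $\tau$ have covariance $\sum_{\ell\ge1}a_\ell^2\rho^\ell\le\rho\theta$. Using the definition of light entries and the sign condition in (3.1), we obtain
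$$\sum_j\operatorname{Var}(\|\mathbf y_j\|^2)\le\theta\sum_j\ \sum_{(i,j),(i',j)\text{ light}}\sigma_{ij}\sigma_{i'j}\langle v_{ij},v_{i'j}\rangle\le\frac{r^\top\Gamma r}{k}\le1.$$
Also $\mathbb E\|\mathbf y_j\|^2\le\theta$. By Chebyshev's inequality, the expected number of columns with $\|\mathbf y_j\|^2>2\theta$ is at most $\theta^{-2}$. Let $Y^{(1)}$ be the part of $Y$ in these columns. Then (3.5) gives $\mathbb E\|Y^{(1)}\|_{\mathcal B}^2\le4\theta^{-2}$.

*Rows of large support.* A given row has more than $2\theta k$ nonzero entries with probability at most $1/(\theta k)$, again by Chebyshev's inequality. Let $Y^{(2)}$ be the part of $Y-Y^{(1)}$ in these rows. Then
$$\mathbb E\|Y^{(2)}\|_F^2\le\sum_i\frac{r_i^2}{\theta k}\le\theta^{-1},$$
and (2.2) gives $\|Y^{(2)}\|_{\mathcal B}\le\|Y\|_\infty+\|Y^{(2)}\|_F$.

*The remaining entries.* By (2.3), the rest of $Y$ has norm at most $\|Y\|_\infty+2\theta\sqrt k$.

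Together with (3.7), these estimates give $\mathbb E\|Y\|_{\mathcal B}^2\le C(\theta^2k+\sqrt k+\theta^{-2})$. The three terms have the same order, which proves (3.6). ∎

### 3.2. The relaxation gap

*Proof of Theorem 3.1.* For $X\in\mathcal P$, the scalar families $(X_{ij})$ and $(-X_{ij})$ are admissible. Thus $\|Q\|\le\operatorname{sdp}(Q)$. Applying Lemma 2.1 to positive and negative parts gives, for all real $X,Y$,
$$|Q(X,Y)|\le8\|Q\|\,\|X\|_{\mathcal B}\|Y\|_{\mathcal B}.\tag{3.8}$$
Round an optimal solution of (3.2). By (3.4),
$$\mathbb E\,Q(H,G)=\operatorname{sdp}(Q).\tag{3.9}$$
The upper bound follows from (3.8), the Cauchy–Schwarz inequality and Lemma 3.2.

Now let $Q$ be positive semidefinite. The objective in (3.2) at $(v,w)$ is at most the larger of its values at $(v,v)$ and $(w,w)$, so we may take $w=v$. We follow the argument of Rietz [33]. By (3.4), the entries of $H-G$ are orthogonal to all linear functions of $g$. Hence
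$$\mathbb E\,Q(H,H)=\mathbb E\,Q(G,G)+\mathbb E\,Q(H-G,H-G)\ge\operatorname{sdp}(Q).\tag{3.10}$$
Apply (3.8) and Lemma 3.2 once more. ∎

## 4. An approximation algorithm

On $\mathcal S_+^{n,k}$ we have $X_{ij}X_{il}=0$ for $j\ne l$ and $\sum_iX_{ij}^2=1$. Without changing its feasible values, we can therefore write any quadratic as
$$f(X)=f_0+\langle L,X\rangle+\langle D,X\circ X\rangle+Q(X,X),\tag{4.1}$$
where $D$ has zero column sums and $Q$ is symmetric with $Q_{ij,ij'}=0$ for all $i,j,j'$. The algorithm builds a list of feasible points, with one step for each nonconstant term.

> **Algorithm 4.1.** Approximating the range of (4.1) for $n\ge4k$.
>
> **S1.** Solve (3.2) and run Procedure 3.1 independently $\lceil Ck^3\rceil$ times. Whenever $Q(H,G)>0$, choose $R\subset[n]$ with $|R|=\lfloor n/2\rfloor$ and $Q(H_R,G_{R^c})\ge Q(H,G)/4$. Expand $H_R$ and $G_{R^c}$ by Lemma 2.3. List all $(A+B)/\sqrt2$ with $A$ from the first expansion and $B$ from the second.
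>
> **S2.** Maximize $|\langle L,X\rangle|$ over $\mathcal B$. Split the rows into two sets of size at least $2k$, and let $R$ be the one with larger $|\langle L,X_R\rangle|$. Fix a feasible $B$ supported on $R^c$. List $A$ and $(A+\sqrt3B)/2$ for all $A$ in an expansion of $X_R$.
>
> **S3.** Solve two assignment problems to find feasible 0–1 matrices that minimize and maximize $\langle D,X\rangle$. List both.
>
> **S4.** Return the listed matrices with the smallest and largest values of $f$.

The set $R$ in S1 exists. For a uniformly random $R$ of that size, $\Pr(i\in R,\ i'\notin R)$ is the same for all $i\ne i'$ and is at least $1/4$. The method of conditional expectations then finds a suitable $R$. All listed matrices are feasible, and the running time is polynomial.

*Proof of Theorem 1.1.* (i) Let $\Delta$ be the difference between the two returned values. Put
$$\alpha_L=\max_{X\in\mathcal P}|\langle L,X\rangle|,\qquad\alpha_D=\max_{X\in\mathcal P}|\langle D,X\circ X\rangle|.$$
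Then $\omega(f)\le2(\|Q\|+\alpha_L+\alpha_D)$. We bound the three terms in turn.

Suppose $\|Q\|>0$. By Lemma 3.2, $\mathbb E\|H\|_{\mathcal B}\|G\|_{\mathcal B}\le\Lambda:=Ck/\sqrt{\log k}$. Consider
$$Z=Q(H,G)-\frac{\|Q\|}{2\Lambda}\|H\|_{\mathcal B}\|G\|_{\mathcal B}.$$
We have $\mathbb EZ\ge\|Q\|/2$ by (3.9), and $\mathbb EZ_+^2\le Ck^3\|Q\|^2$ by (3.8) and Lemma 3.2. Thus $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ_+^2\ge ck^{-3}$. With probability at least $2/3$, some sample in S1 has $Z>0$. For that sample, (2.4) gives terms of the two expansions with
$$Q(A-A',B-B')\ge\frac{\|Q\|}{8\cdot51^2\Lambda}.$$
Since $R$ and $R^c$ are disjoint, the left side equals
$$f\Big(\frac{A+B}{\sqrt2}\Big)-f\Big(\frac{A'+B}{\sqrt2}\Big)-f\Big(\frac{A+B'}{\sqrt2}\Big)+f\Big(\frac{A'+B'}{\sqrt2}\Big)\le2\Delta.$$
Hence $\|Q\|\le C\Lambda\Delta$. This also holds trivially when $\|Q\|=0$.

In S2, some term of the expansion has $|\langle L,A-A'\rangle|\ge\alpha_L/102$. Let $h(X)=\langle L,X\rangle+\langle D,X\circ X\rangle$ and
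$$\begin{aligned}
\delta(a)&=h(aA+\sqrt{1-a^2}B)-h(aA'+\sqrt{1-a^2}B)\\
&=a\langle L,A-A'\rangle+a^2\langle D,A\circ A-A'\circ A'\rangle.
\end{aligned}$$
For $a\in\{1/2,1\}$ both arguments of $h$ are listed, so $|\delta(a)|\le\Delta+2\|Q\|$. Since $\langle L,A-A'\rangle=4\delta(1/2)-\delta(1)$, we obtain $\alpha_L\le510(\Delta+2\|Q\|)$.

Finally, apply (2.5) to $E=X\circ X$ with $X\in\mathcal P$. As $D$ has zero column sums, $\langle D,E\rangle=2\langle D,Y-U\rangle$. So the two matrices in S3 differ in $\langle D,X\circ X\rangle$ by at least $\alpha_D/2$, and
$$\alpha_D\le2(\Delta+2\alpha_L+2\|Q\|).$$
The three bounds together give $\omega(f)\le Ck\Delta/\sqrt{\log k}$.

(ii) Here we do not use (4.1). Write $f(X)=Q(X,X)$ with $Q\succeq0$, and assume $f_{\max}>0$. Solve (3.2) with $w=v$, sample $H$, and let $A$ be the matrix with the largest value of $f$ in an expansion of $H$. Since $\sqrt f$ is a seminorm,
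$$f(H)\le102^2\|H\|_{\mathcal B}^2f(A).\tag{4.2}$$
Let $\Lambda'=Ck/\log k$ bound $\mathbb E\|H\|_{\mathcal B}^2$, and put $Z=f(H)-f_{\max}\|H\|_{\mathcal B}^2/(2\Lambda')$. Then $\mathbb EZ\ge f_{\max}/2$ by (3.10), and $Z\le Ck^2f_{\max}$ by (4.2). So $Z>0$ with probability at least $ck^{-2}$, and in that event (4.2) gives $f(A)\ge cf_{\max}/\Lambda'$. Return the best result of $\lceil Ck^2\rceil$ trials. ∎

**Remark 4.1.** If $f$ is affine, as in the projection problem, then $Q=D=0$. Step S2 alone then approximates $\omega(f)$ within an absolute constant.

## 5. Hardness of approximation

We prove the two parts of Theorem 1.2 by separate reductions from 3SAT.

### 5.1. General quadratic functions

The first reduction starts from a variant of the hardness of the $2\to4$ norm [5, 17]. We need a different conclusion in the satisfiable case, so a proof is given in Appendix A.

**Proposition 5.1.** *Fix $\delta>0$. From a 3SAT formula with $m$ clauses one can construct, in time $\exp(m^{1/2+o(1)})$, a list of rational vectors whose uniform distribution $\xi$ is symmetric and isotropic and has the following properties.*

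*(a) If the formula is satisfiable, then $\mathbb E|\langle\xi,u\rangle|\le\delta$ for some unit vector $u$.*

*(b) Otherwise $\|\langle\xi,u\rangle\|_{L_4}\le5\|u\|$ for all $u$.*

We replace $\xi$ by the concatenation of $k$ independent copies, and let $d$ be its dimension. Property (b) is preserved, because independent symmetric variables satisfy
$$\mathbb E\Big(\sum_jY_j\Big)^4=\sum_j\mathbb EY_j^4+3\sum_{j\ne l}\mathbb EY_j^2\,\mathbb EY_l^2.$$

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. Let $I_\ell$ be the standard isometry from symmetric $\ell$-tensors onto the $\ell$th Hermite subspace of $L_2(\gamma)$. The $\ell$th derivative of $I_\ell Z$ is $\sqrt{\ell!}\,Z$. The Mehler operator $T_z$ multiplies this subspace by $z^\ell$, and $T_{1/2}$ is an averaging operator. Beckner's inequality [7] states that, in every dimension,
$$\|T_{\mathrm iy}F\|_{p/(p-1)}\le\|F\|_p\qquad\text{for }0<y\le1,\quad p=1+y^2.\tag{5.1}$$
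The imaginary part of $T_{\mathrm iy}$ is related to König's sine kernel for the Grothendieck constant; see [9]. We transfer it to a symmetrized product space, a device also used in [32].

**Construction.** Let $K\le N$ be integers to be chosen. Let $\Omega$ be the uniform sample space of $N$ independent copies $\xi_1,\dots,\xi_N$ of $\xi$. For a symmetric $\ell$-tensor $Z$, put
$$J_\ell Z=\binom N\ell^{-1/2}\sum_{r_1<\dots<r_\ell}\langle Z,\xi_{r_1}\otimes\dots\otimes\xi_{r_\ell}\rangle.\tag{5.2}$$
Since $\xi$ is centered and isotropic, the maps $J_\ell$ are isometries into $L_2(\Omega)$ with orthogonal ranges. The orthogonal projectors $\Pi_\ell=J_\ell J_\ell^*$ are rational, since their ranges have rational spanning sets. With $y^2=1/\lceil\log k\rceil$, define
$$M=\sum_{\ell\le K,\ \ell\text{ odd}}\Big(-\frac{y^2}{16}\Big)^{(\ell-1)/2}\Pi_\ell,\qquad\mathcal E=\sum_{\ell=0}^K2^{-\ell}J_\ell I_\ell^*.$$
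Then $M$ is rational, $\mathcal E:L_2(\gamma)\to L_2(\Omega)$ is a contraction, and
$$M=\frac4y\,\mathcal E\,(\operatorname{Im}T_{\mathrm iy})\,\mathcal E^*,\qquad M\succeq\Pi_1-\frac1{16}I.\tag{5.3}$$

The next lemma is proved by the invariance method of [25].

**Lemma 5.2.** *There are $K,N$, depending only on $k$, such that in case (b) every function $h$ on $\mathbb R^d$ with $|h|\le1$ satisfies $\mathbb E(|\mathcal Eh|-2)_+^2\le1/k$.*

*Proof.* Put $Z_\ell=2^{-\ell}I_\ell^*h$, so that $\sum_\ell\|Z_\ell\|^2\le1$. By (5.2), $\mathcal Eh=P(\xi_1,\dots,\xi_N)$ for a polynomial $P$ of degree at most $K$ that is affine in each vector argument.

First evaluate $P$ at independent standard Gaussian vectors $g_r$, and put $\bar g=N^{-1/2}\sum_rg_r$. By Gaussian integration by parts, the degree-$\ell$ part of $P(g_1,\dots,g_N)$ has inner product
$$\|Z_\ell\|^2\prod_{i<\ell}(1-i/N)^{1/2}\ge\Big(1-\frac{K^2}{2N}\Big)\|Z_\ell\|^2$$
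with $(I_\ell Z_\ell)(\bar g)$. Both functions have norm $\|Z_\ell\|$, and different degrees are orthogonal. It follows that
$$\|P(g_1,\dots,g_N)-(T_{1/2}h)(\bar g)\|_2\le KN^{-1/2}+2^{-K}.$$
Since $|T_{1/2}h|\le1$,
$$\mathbb E\big(|P(g_1,\dots,g_N)|-1\big)_+^2\le(KN^{-1/2}+2^{-K})^2.\tag{5.4}$$

Next, let $x$ be a copy of $\xi$ or a standard Gaussian vector, and let $(A,B)$ be independent of $x$. Symmetry, isotropy and (b) give $\mathbb E(A+\langle B,x\rangle)^4\le\mathbb E(A^2+25\|B\|^2)^2$. Hence
$$\|A+\langle B,x\rangle\|_4^2\le\|A\|_4^2+25\sum_a\|B_a\|_4^2.$$
By induction on the number of arguments, every polynomial of degree at most $K$ that is affine in each of several such independent vectors satisfies $\|\cdot\|_4\le5^K\|\cdot\|_2$.

Let $\psi$ be the convolution of $(|x|-3/2)_+^2$ with a fixed smooth probability density supported on $[-1/2,1/2]$. Then $\psi'''$ is bounded and
$$(|x|-2)_+^2\le\psi(x)\le(|x|-1)_+^2.$$
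Replace $\xi_r$ by $g_r$, one index at a time. At step $r$, write $P=A+\langle B,x_r\rangle$. By (5.2),
$$\mathbb E\langle B,x_r\rangle^2=\sum_{\ell\le K}\frac\ell N\|Z_\ell\|^2\le\frac KN.$$
The first two moments of $\xi_r$ and $g_r$ agree. By Taylor's formula, $\mathbb E\psi(P)$ therefore changes by at most $C5^{3K}(K/N)^{3/2}$. Summing over $r$ and using (5.4), we obtain
$$\mathbb E(|\mathcal Eh|-2)_+^2\le(KN^{-1/2}+2^{-K})^2+C5^{3K}K^{3/2}N^{-1/2}.$$
Choose $K$ and then $N$ so that the right side is at most $1/k$. ∎

**Lemma 5.3.** *Take $K,N$ as in Lemma 5.2. In case (b), if $\|F\|_2\le1$ and $F$ is supported on a subset of $\Omega$ of measure $\mu$, then*
$$|\langle F,MF\rangle|\le\frac{4e^2}{y}\Big(8\mu+\frac2k\Big).$$

*Proof.* Put $\widetilde F=\mathcal E^*F$, so that $\|\widetilde F\|_2\le1$. For $|h|\le1$, Lemma 5.2 gives
$$\langle\widetilde F,h\rangle=\langle F,\mathcal Eh\rangle\le2\|F\|_1+k^{-1/2}\le2\sqrt\mu+k^{-1/2}.$$
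Thus $\|\widetilde F\|_1\le a:=\min\{1,2\sqrt\mu+k^{-1/2}\}$. Let $p=1+y^2$, so that $2/p-1\ge1-2y^2$. Hölder's inequality and $k^{-1/2}\le a\le1$ yield
$$\|\widetilde F\|_p^2\le a^{2(2/p-1)}\le a^{2-4y^2}\le a^2k^{2y^2}\le e^2(8\mu+2/k).$$
By (5.3) and (5.1),
$$|\langle F,MF\rangle|\le\frac4y\big|\mathbb E[\widetilde F\,T_{\mathrm iy}\widetilde F]\big|\le\frac4y\|\widetilde F\|_p^2,$$
which proves the claim. ∎

*Proof of Theorem 1.2(i).* Choose $K,N$ by Lemma 5.2 and then set $\delta=1/(10k\sqrt N)$. Append $4k$ zero rows and columns to $M$, and let $f(X)=\operatorname{tr}(X^\top MX)$. We identify $x\in\mathbb R^\Omega$ with the function $\sqrt{|\Omega|}\,x\in L_2(\Omega)$.

Suppose the formula is unsatisfiable. The columns of a feasible $X$ have disjoint supports, whose measures in $\Omega$ add up to at most one. By Lemma 5.3, $|f(X)|\le40e^2/y<300/y$. Hence $\omega(f)\le600\lceil\log k\rceil^{1/2}$.

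Suppose it is satisfiable. Let $u_j$ be the vector from (a), placed in the $j$th of the $k$ concatenated copies, and put $F_j=J_1u_j$. These functions are independent and symmetric, with $\|F_j\|_2=1$ and $\|F_j\|_1\le\sqrt N\delta=1/(10k)$. The events
$$S_j=\{F_j>1\text{ and }F_l\le1\text{ for all }l\ne j\}$$
are disjoint. By symmetry, independence and Markov's inequality,
$$\mathbb E[F_j^2\mathbf 1_{S_j}]\ge\Big(\frac12-\frac1{10k}\Big)\frac9{10}\ge\frac13.$$
Take the normalized functions $F_j\mathbf 1_{S_j}$ as the columns of $X$. Each has squared inner product at least $1/3$ with the unit vector $F_j$, which lies in the range of $\Pi_1$. By (5.3), $f(X)\ge k(1/3-1/16)\ge k/4$. A feasible matrix supported on the appended rows has value zero, so $\omega(f)\ge k/4$.

Since $k,K,N$ are fixed, the construction takes time $\exp(m^{1/2+o(1)})$. A polynomial-time algorithm for the stated problem would thus solve 3SAT in time $2^{o(m)}$. ∎

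### 5.2. Positive semidefinite forms

As in [10, 16], we combine a projection onto a subspace with the central limit theorem. The rows of a feasible matrix can have very different sizes, so we need a soundness statement that also covers highly concentrated vectors.

We use Håstad's theorem [18] that NP has probabilistically checkable proofs with perfect completeness and arbitrarily small amortized free-bit complexity. It has the following consequence. For every $\varepsilon_0>0$ there are an integer $q$ and a nonadaptive verifier for 3SAT with a polynomial-size set $V$ of random strings. Each $v\in V$ has at most $q$ accepting answer patterns. A satisfiable formula has a proof that is always accepted. For an unsatisfiable formula, every proof is accepted for at most $\varepsilon_0|V|/q$ strings.

**Lemma 5.4.** *For every $\eta>0$ there are an integer $q'$ and a polynomial-time reduction from 3SAT to rational subspaces $W\subseteq\mathbb R^{V'\times[q']}$ with the following properties. If the formula is satisfiable, then $W$ contains a 0–1 matrix with exactly one 1 in each row. Otherwise,*
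$$\sum_{v\in V'}\max_\ell b(v,\ell)^2\le\eta\|b\|_F^2\qquad\text{for all }b\in W.\tag{5.5}$$

*Proof.* We may assume that every $v$ has an accepting pattern. Index these patterns by $[q]$, repeating some if necessary. Let $W_0$ consist of all $b\in\mathbb R^{V\times[q]}$ for which there are real numbers $s$ and $y_i$, one for each proof position $i$, such that
$$\sum_\ell b(v,\ell)=s,\qquad\sum_{\ell\text{ assigns }1\text{ to }i}b(v,\ell)=y_i$$
for every $v$ and every position $i$ queried by $v$. Put $W=W_0^{\otimes t}$, $V'=V^t$ and $q'=q^t$. An always accepted proof gives a 0–1 element of $W_0$ of the required kind, and its tensor power lies in $W$.

Now let the formula be unsatisfiable. We claim that, for all $b\in W_0$, $S\subseteq V$ and $\sigma:S\to[q]$,
$$\sum_{v\in S}b(v,\sigma_v)^2\le3\varepsilon_0\|b\|_F^2+9q\sum_{v\in S}\sum_{\ell\ne\sigma_v}b(v,\ell)^2.\tag{5.6}$$
Put $a_v=\sum_{\ell\ne\sigma_v}|b(v,\ell)|$, so that $|b(v,\sigma_v)|\le|s|+a_v$. If $a_v\ge|s|/2$, then $b(v,\sigma_v)^2\le9a_v^2$, which is covered by the last term of (5.6).

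If $a_v<|s|/2$, then each bit of the pattern $\sigma_v$ differs from the corresponding $y_i/s$ by less than $1/2$. So the single proof obtained by rounding all the numbers $y_i/s$ is accepted at every such $v$. There are therefore at most $\varepsilon_0|V|/q$ of them. Each contributes at most $9s^2/4$, while $\|b\|_F^2\ge|V|s^2/q$. This proves (5.6).

For $b\in W$, let $\sigma(v)\in[q]^t$ maximize $b(v,\cdot)^2$. Fix $r\in[t]$, and fix all coordinates $(v_{-r},\ell_{-r})$ other than the $r$th. The resulting slice of $b$ lies in $W_0$. Apply (5.6) to it with $S=\{v_r:\sigma(v)_{-r}=\ell_{-r}\}$ and labels $\sigma(v)_r$. Summing over the slices gives
$$\sum_vb(v,\sigma(v))^2\le3\varepsilon_0\|b\|_F^2+9q\sum_v\sum_{\ell\in N_r(v)}b(v,\ell)^2,$$
where $N_r(v)$ consists of the labels that differ from $\sigma(v)$ in coordinate $r$ only. These sets are disjoint for different $r$. Averaging over $r$ yields (5.5) with $3\varepsilon_0+9q/t$ in place of $\eta$. Choose $\varepsilon_0$ and then $t$. ∎

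*Proof of Theorem 1.2(ii).* Choose $p$, the reciprocal of an integer $\ge4$, with $k(1-p)^k\ge k-\varepsilon$. Let $\zeta_1,\zeta_2,\dots\in\mathbb R^k$ have independent coordinates distributed as $(B-p)/\sqrt{p(1-p)}$, where $B$ is Bernoulli with mean $p$. Put $\Psi(x)=\max_j(x_j)_+^2$.

By Lindeberg's central limit theorem and uniformly bounded fourth moments, there is $\rho>0$, independent of the number of summands, such that
$$\max_\ell|a_\ell|\le\rho\|a\|\quad\Longrightarrow\quad\mathbb E\Psi\Big(\sum_\ell a_\ell\zeta_\ell\Big)\le(\beta_k+\varepsilon/2)\|a\|^2.$$
This expectation is always at most $k\|a\|^2$. Hence every $a$ satisfies
$$\mathbb E\Psi\Big(\sum_\ell a_\ell\zeta_\ell\Big)\le(\beta_k+\varepsilon/2)\|a\|^2+k\rho^{-2}\max_\ell a_\ell^2.\tag{5.7}$$

Apply Lemma 5.4 with $\eta=\varepsilon\rho^2/(2k)$. Realize $\zeta_1,\dots,\zeta_{q'}$ on a uniform sample space $\Xi$ of constant size. Index the rows by $V'\times\Xi$. For $b\in W$, let $Y_b$ be the matrix whose row $(v,z)$ is
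$$(k|\Xi|)^{-1/2}\sum_\ell b(v,\ell)\zeta_\ell(z).$$
The map $b\mapsto Y_b$ is an isometry onto a rational subspace. Let $f(X)$ be the squared norm of the orthogonal projection of $X$ onto it, so that
$$f(X)=\max_{b\in W,\ \|b\|_F\le1}\langle X,Y_b\rangle^2.$$

In the unsatisfiable case, let $X$ be feasible. It is nonnegative, has at most one nonzero entry per row, and satisfies $\|X\|_F^2=k$. The Cauchy–Schwarz inequality, (5.7) and (5.5) give
$$\langle X,Y_b\rangle_+^2\le\sum_v\mathbb E\Psi\Big(\sum_\ell b(v,\ell)\zeta_\ell\Big)\le(\beta_k+\varepsilon)\|b\|_F^2.$$
Applying this to $\pm b$ shows that $f_{\max}\le\beta_k+\varepsilon$.

In the satisfiable case, let $b$ be the normalized 0–1 matrix, with its nonzero entries at $(v,\sigma_v)$. Let $\mathbf x_j$ be the normalized indicator of the rows $(v,z)$ in which $j$ is the only positive coordinate of $\zeta_{\sigma_v}(z)$. These rows form a fraction $p(1-p)^{k-1}$ of all rows. Then $X$ is feasible and $\langle X,Y_b\rangle=\sqrt k(1-p)^{k/2}$. Hence $f_{\max}\ge k-\varepsilon$. ∎

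## 6. Concluding remarks

For $n\ge4k$, we have shown that one semidefinite relaxation attains the optimal order of approximation in two settings. The factor is $\Theta(k/\sqrt{\log k})$ for the range of a general quadratic function and $\Theta(k/\log k)$ for the maximum of a positive semidefinite form. The latter problem has a constant-factor approximation on the Stiefel manifold [15], so the growth in $k$ is caused by nonnegativity.

Three questions are not settled here. First, Theorem 1.1 does not cover $k\le n<4k$, which includes the quadratic assignment problem. Second, the lower bound of order $k/\sqrt{\log k}$ assumes ETH, and it is open whether P ≠ NP suffices. Third, that bound concerns the range. For the weaker task of finding one point with $f_{\max}-f(X)\ge\alpha\,\omega(f)$, our results place the best achievable $\alpha$ between $c\sqrt{\log k}/k$ and $C\log k/k$.

## Appendix A. Construction of the random vector in Proposition 5.1

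The construction uses birthday repetition [1] and the uniformity test of Chen and Drucker [13], with the analysis of Natarajan and Zhang [28].

Fix $\eta>0$. By Moshkovitz and Raz [24], a formula with $m$ clauses reduces in polynomial time to a bipartite constraint system with $m^{1+o(1)}$ edges and an alphabet $[q]$ depending only on $\eta$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies at most an $\eta$ fraction of the edges.

We view this system as a two-player game. Let $V$ be the set of pairs (edge, endpoint). The referee draws a random edge with a random orientation $(a,b)$. The players receive independent uniform elements of $V$ with endpoints $a$ and $b$, respectively. They win if their labels satisfy all constraints between $a$ and $b$. Each question is uniform on $V$, and in the unsatisfiable case the winning probability is at most $\eta$.

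Let $\kappa(v,v')$ be the density of the question pair relative to the uniform measure on $V^2$. Then $\kappa\le|V|$, and $\kappa$ has mean one in each variable separately.

Put $r=\lceil\sqrt{|V|}/\eta\rceil$, $t=2qr$ and $\mathcal H=(\mathbb R^V\otimes\mathbb R^q)^{\otimes t}$. An index of $\mathcal H$ is a tuple of $t$ labeled questions. Two indices are *compatible* if every pair of questions with $\kappa>0$, one from each index, carries winning labels.

Let $J_V$ and $J_q$ be the orthogonal projectors onto constant vectors. For $R\subseteq[t]$, let $P_R$ act as $J_V\otimes J_q$ on the factors in $R$ and as $I\otimes(I-J_q)$ on the other factors. These projectors are mutually orthogonal. Put $P_0=\sum_{|R|\ge r}P_R$.

**Lemma A.1.** *Let the formula be unsatisfiable. Let $A,B$ be unit tensors whose first factor is $\mathcal H$, with $(P_0\otimes I)A=A$ and $(P_0\otimes I)B=B$. Draw indices independently from the distributions given by their squared entries. Then the components of these indices in the first factor are compatible with probability at most $2\eta$.*

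*Proof.* Write $A=\sum_{|R|\ge r}A_R$ with $A_R=(P_R\otimes I)A$. For fixed $v\in V^t$, the slices $A_R(v,\cdot)$ are mutually orthogonal, since they lie in the ranges of different tensor products of $J_q$ and $I-J_q$. So the sampled tuple of questions has law $\sum_R\|A_R(v,\cdot)\|^2$. The term indexed by $R$ does not depend on the coordinates of $v$ in $R$.

We can therefore sample $R$, then the questions, and then the labels from their conditional law given the questions. The first $r$ positions in $R$ carry independent uniform questions $U_1,\dots,U_r$. Obtain $U_1',\dots,U_r'$ from $B$ in the same way, and put
$$S=r^{-2}\sum_{a,b}\kappa(U_a,U_b').$$
The summands have mean one and are pairwise uncorrelated. Thus $\mathbb E(S-1)^2\le|V|/r^2\le\eta^2$.

For each $a,b$, the conditional laws of the labels of $U_a$ and $U_b'$, given these respective questions, are independent randomized strategies. Hence $\mathbb E[\kappa(U_a,U_b')\mathbf 1_{\rm compatible}]\le\eta$. It follows that
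$$\Pr(\text{compatible})\le\mathbb E[S\mathbf 1_{\rm compatible}]+\mathbb E|S-1|\le2\eta.\qquad∎$$

*Proof of Proposition 5.1.* Choose $s\ge2$ with $(51/52)^s\le\delta/2$. Then choose $\eta$ with $2\cdot3^s\eta\le1$ and $2\sqrt{2s\eta}\le\delta/2$. On $\mathcal H^{\otimes s}$, let $P=P_0^{\otimes s}$, and let $\Theta$ be the coordinate projector onto pairwise compatible $s$-tuples of indices.

Take independent sign vectors $x_1,\dots,x_s\in\mathcal H$ and $x',x''\in\mathcal H^{\otimes s}$. Each is symmetric with 6-wise independent coordinates. Such vectors have standard explicit uniform sample spaces of size polynomial in the dimension. Put
$$x=x_1\otimes\dots\otimes x_s,\qquad\xi=\Theta\big(Px+(I-P)x'\big)+(I-\Theta)x''.$$
Then $\xi$ is rational, symmetric and isotropic. Since $\dim\mathcal H=\exp(m^{1/2+o(1)})$, its values can be listed in the stated time.

*Unsatisfiable case.* Let $\|u\|=1$ and $Z=P\Theta u$. For $\emptyset\ne T\subsetneq[s]$, let $Z_T$ be the matrix obtained from $Z$ by using the factors in $T$ as the row index. For unit tensors $A$ on $T$ and $B$ on its complement, $P(A\otimes B)$ is a product of two tensors of norm at most one. After normalization, Lemma A.1 applies to them. Therefore
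$$|\langle Z,A\otimes B\rangle|\le\|\Theta P(A\otimes B)\|\le\sqrt{2\eta}.$$
This bounds the spectral norm of $Z_T$, and so $\|Z_T^\top Z_T\|_F^2\le2\eta$.

Replacing $x_1,\dots,x_s$ successively by standard Gaussian vectors cannot decrease $\mathbb E\langle Z,x\rangle^4$. By Wick's formula, the Gaussian moment is a sum of $3^s$ terms, obtained by choosing a pairing of the four copies of $Z$ in each factor. The three terms that use the same pairing in every factor equal $\|Z\|^4\le1$.

In any other term, some pairing is used on a nonempty proper set $T$ of factors. Contracting those factors first expresses the term as an inner product of two rearrangements of $Z_T^\top Z_T$. It is thus at most $2\eta$. Hence $\mathbb E\langle Z,x\rangle^4\le4$, and the triangle inequality gives
$$\|\langle\xi,u\rangle\|_4\le4^{1/4}+2\cdot3^{1/4}<5.$$

*Satisfiable case.* Let $\sigma:V\to[q]$ be a labeling that always wins, and put
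$$\phi=|V|^{-1/2}\sum_ve_v\otimes e_{\sigma(v)},\qquad z=\phi^{\otimes t},\qquad u=z^{\otimes s}.$$
Then $\Theta u=u$. The vector $(I\otimes J_q)\phi=(J_V\otimes J_q)\phi$ has squared norm $1/q$. By Chebyshev's inequality,
$$\|(I-P_0)z\|^2=\Pr\big(\operatorname{Bin}(t,1/q)<r\big)\le2/r\le2\eta.$$
It follows that $\|(I-P)u\|^2\le2s\eta$ and
$$\mathbb E|\langle\xi,u\rangle|\le(\mathbb E|Y|)^s+2\sqrt{2s\eta},\qquad Y=\langle x_1,z\rangle.$$

The vector $z$ has $|V|^t\ge2$ equal nonzero entries, so $\mathbb EY^2=1$, $\mathbb EY^4\ge2$ and $\mathbb EY^6\le15$. Consequently,
$$\mathbb E(|Y|+1)^2(Y^2-1)^2\le2\,\mathbb E(Y^6-Y^4-Y^2+1)\le26.$$
The Cauchy–Schwarz inequality now gives
$$1\le\big(\mathbb E(Y^2-1)^2\big)^2\le26\,\mathbb E(|Y|-1)^2=52(1-\mathbb E|Y|).$$
Thus $\mathbb E|Y|\le51/52$, and $\mathbb E|\langle\xi,u\rangle|\le\delta$. ∎
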